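# What a Delayed Controller Is Worth: Large-Noise Decentralized Control of Generic Mean-Field Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear quadratic (LQ) problem for a discrete-time mean-field system whose controllers receive their information with different delays. We ask how much a delayed input is worth, compared with an undelayed one, when the multiplicative noise is strong. The coefficients are assumed generic and the weights positive definite. For noise variance $\sigma^2\ge1$, the optimal cost over $N$ steps is $\sigma^{2\alpha N+O(1)}$, up to a factor $K^{\pm N}$ with $K$ independent of $\sigma$ and $N$. For scalar noise and $n$ states, $\alpha$ is the largest root in $[0,1]$ of $n(1-\alpha)=\sum_k(1-\alpha d_k)_+$, where the $d_k$ are the delays of the $n$ freshest scalar inputs (of all inputs, if there are fewer). For vector noise, $\alpha$ is given by an explicit devil's staircase. We also find the exact power of $\sigma$ in every eigenvalue of the optimal cost matrices. Finally, a generic system with scalar noise can be steered to zero in finite time if and only if it has more than $n$ scalar inputs and the $n$ freshest have average delay below one.

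## 1 Introduction

Mean-field stochastic systems contain the expectations of the state and the inputs, and serve as models of large populations. Their LQ and stabilization theory with one controller is well developed; see [1, 2] and the recent paper [3]. Delayed information is harder to handle under multiplicative noise, because estimation and control no longer separate. One delayed controller was treated in [4], and several controllers with different delays in [5, 6]. Qi, Liu, Zhang and Lv [7] combined the two subjects. Their mean-field system has controllers $v_0,\dots,v_h$, and $v_i$ sees the noise $i$ steps late.

These works compute the optimal strategy for given data. They do not say what the delayed controllers contribute. Can several delayed inputs replace an undelayed one? From which delay on does an input stop helping? We show that under strong noise the answers depend, for generic coefficients, only on dimensions and delays. A similar point of view is used for stale channel information in [8].

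Strong multiplicative noise has been studied for one undelayed controller. The uncertainty threshold principle [9] shows that it can destroy stabilizability. Willems and Willems [10, 11] gave geometric conditions for stabilizability at all intensities. Recently, Jia, Ni and Wang [12] obtained computable bounds on the optimal mean-square rate at a given intensity, and noted that controllability of the drift does not decide when this rate is zero. To our knowledge, the joint dependence on the intensity and the delays has not been determined.

The problem has two difficulties. 1) The same matrices act at every step and for every delay, so the subspaces that arise cannot be assumed to be in general position. Removing the delays by state augmentation does not help, since the augmented system is not generic. 2) A growth rate requires one exceptional set and one constant for all horizons.

For generic coefficients and positive definite weights, the contributions are as follows.

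1. The power of $\sigma$ in each eigenvalue of the optimal cost matrices is found for every horizon.
2. The exponent $\alpha$ is found in closed form. For scalar noise, each of the $n$ freshest inputs counts as $(1-\alpha d)_+$ undelayed inputs, where $d$ is its delay.
3. Null controllability is characterized by two inequalities between integers, and the order of the noise margin is found for systems with a small drift.

Section 2 formulates the problem, and Section 3 represents the optimal cost through subspaces. The main results are in Section 4. Section 5 gives examples and Section 6 concludes. Theorem 1 is proved in the Appendix.

**Notations.** $P[z]=z^\top Pz$ and $a_+=\max(a,0)$. A hat denotes the sum of a matrix and its barred partner, as in $\hat A=A+\bar A$. A property is *generic* if it holds on a nonempty Zariski open set of coefficients. The complement of such a set is a proper algebraic set and has measure zero.

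## 2 Problem Formulation

Consider the system

$$
\begin{aligned}
x(\tau+1)&=Ax(\tau)+\bar A\,\mathbb Ex(\tau)+Bv(\tau)+\bar B\,\mathbb Ev(\tau)+(I_n\otimes\omega(\tau)^\top)\,y(\tau),\\
y(\tau)&=Cx(\tau)+\bar C\,\mathbb Ex(\tau)+Dv(\tau)+\bar D\,\mathbb Ev(\tau).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^n\otimes\mathbb R^q=\mathbb R^{qn}$. The vector $v\in\mathbb R^M$ stacks the inputs $v_i\in\mathbb R^{m_i}$, $0\le i\le h$, and $m_i=0$ is allowed. The noises $\omega(\tau)\sim\mathcal N(0,\sigma^2I_q)$ are independent, with $\sigma>0$. The initial state is square integrable and independent of them. The system of [7] is the case $q=1$.

Let $\mathcal G_b$ be generated by $x(0),\omega(0),\dots,\omega(b-1)$, and let $\mathcal G_{-1}$ be trivial.

**Assumption 1.** For $\tau\ge i$, $v_i(\tau)$ is square integrable and $\mathcal G_{\tau-i}$-measurable. For $\tau<i$, $v_i(\tau)=0$.

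The cost functional is

$$
J_N(v)=\sum_{\tau=0}^{N-1}\Big(\mathbb E\,Q[x(\tau)]+\bar Q[\mathbb Ex(\tau)]+\mathbb E\,R[v(\tau)]+\bar R[\mathbb Ev(\tau)]\Big)+\mathbb E\,\Phi[x(N)]+\bar\Phi[\mathbb Ex(N)].
$$

**Assumption 2.** $Q,\hat Q,R,\hat R,\Phi,\hat\Phi$ are positive definite.

**Problem 1.** Determine how $J_N^*=\min_vJ_N(v)$ grows with $\sigma$, and how this growth depends on $m_0,\dots,m_h$.

Put $M_a=m_0+\dots+m_{\min(a,h)}$, and let $U_a\subset\mathbb R^M$ be spanned by the first $M_a$ coordinates. These are the inputs that can react to information of age $a$. List the delays of the scalar inputs as $d_1\le\dots\le d_M$, with $i$ repeated $m_i$ times, and set $d_k=\infty$ for $k>M$.

**Remark 1.** In [7] the initial inputs are prescribed arbitrarily and the state weights may be semidefinite. Our assumptions make $J_N^*$ a positive definite quadratic function of $x(0)$. Some genericity is also needed in Problem 1. If $C=\bar C=0$, the cost is bounded in $\sigma$. If $q=1$, $C=I$ and $\bar C=D=\bar D=0$, it grows like $\sigma^{2N}$.

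## 3 Representation of the Optimal Cost

Let $P_j(0)=\Phi$ and $\Pi_j(0)=\hat\Phi$ for $j\ge0$, and define

$$
\begin{aligned}
P_j(t+1)[z]&=\min_{u\in U_j}\Big\{Q[z]+R[u]+P_{j+1}(t)[Az+Bu]+\sigma^2(P_0(t)\otimes I_q)[Cz+Du]\Big\},\\
\Pi_j(t+1)[z]&=\min_{u\in U_j}\Big\{\hat Q[z]+\hat R[u]+\Pi_{j+1}(t)[\hat Az+\hat Bu]+\sigma^2(P_0(t)\otimes I_q)[\hat Cz+\hat Du]\Big\}.
\end{aligned}\tag{2}
$$

The first lemma is a version of the orthogonal decomposition used in [5, 6, 7]. We include the short proof of the form we need.

**Lemma 1.** Under Assumptions 1–2,
$$J_N^*=\Pi_0(N)[\mathbb Ex(0)]+\mathbb E\,P_0(N)[x(0)-\mathbb Ex(0)].$$

*Proof.* Write $x^b(\tau)=\mathbb E[x(\tau)|\mathcal G_b]-\mathbb E[x(\tau)|\mathcal G_{b-1}]$, and likewise for $v$ and $y$. Then $x(\tau)=\mathbb Ex(\tau)+\sum_{b=0}^\tau x^b(\tau)$, and the summands are uncorrelated. For an adapted square-integrable input, Assumption 1 says exactly that $\mathbb Ev(\tau)\in U_\tau$ and $v^b(\tau)\in U_{\tau-b}$. For $b\le\tau$,

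$$
x^b(\tau+1)=Ax^b(\tau)+Bv^b(\tau),\qquad y^b(\tau)=Cx^b(\tau)+Dv^b(\tau).
$$

The means obey the same equations with hats. The new component is $x^{\tau+1}(\tau+1)=(I_n\otimes\omega(\tau)^\top)y(\tau)$, so

$$
\mathbb E\,P[x^{\tau+1}(\tau+1)]=\sigma^2\,\mathbb E\,(P\otimes I_q)[y(\tau)]\tag{3}
$$

for every symmetric $P$. Set

$$
\mathcal V(\tau)=\Pi_\tau(N-\tau)[\mathbb Ex(\tau)]+\sum_{b=0}^{\tau}\mathbb E\,P_{\tau-b}(N-\tau)[x^b(\tau)].
$$

By (3), the stage cost at time $\tau$ plus $\mathcal V(\tau+1)$ is the expected sum of the expressions minimized in (2), one for each component. It is therefore at least $\mathcal V(\tau)$. Equality holds when each component of $v$ is the linear minimizer, and this choice satisfies Assumption 1. Since $\mathcal V(N)$ is the terminal cost, $J_N^*=\mathcal V(0)$. ∎

Each component creates new components through the noise, and each generation costs a factor $\sigma^2$. We therefore record the states from which a given generation can be avoided. The construction is modelled on the subspace algorithms of geometric control [10, 11, 13].

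A *chain* is a nonincreasing family $W(t)$, $t\in\mathbb Z$, of subspaces of $\mathbb R^n$ that equals $\mathbb R^n$ for all sufficiently negative $t$. Let $(\mathcal T_jW)(t)$ be the set of $z_0$ for which there are $u_a\in U_{j+a}$ with

$$
z_{a+1}=Az_a+Bu_a,\qquad y_a:=Cz_a+Du_a\in W(t-1-a)\otimes\mathbb R^q\quad\text{for all }a\ge0.\tag{4}
$$

Define $\hat{\mathcal T}_j$ in the same way with hatted matrices. These operators map chains to chains, preserve inclusion and commute with shifts of $t$. Put

$$
W_0(t)=\begin{cases}\mathbb R^n,&t<0,\\0,&t\ge0,\end{cases}\qquad W_{s+1}=\mathcal T_0W_s .
$$

Further let $V_{j,0}=\hat V_{j,0}=W_0$, and for $s\ge1$ let $V_{j,s}=\mathcal T_jW_{s-1}$ and $\hat V_{j,s}=\hat{\mathcal T}_jW_{s-1}$. Thus $V_{0,s}=W_s$. All these subspaces increase with $s$ and equal $\mathbb R^n$ when $s>t$.

**Lemma 2.** Let Assumption 2 hold, and suppose that up to shifts there are only finitely many chains $W_s$. For $t\ge0$ put

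$$
\Psi_j(t)[z]=\sum_{s\ge0}\sigma^{2s}\operatorname{dist}(z,V_{j,s}(t))^2 .
$$

Then there is $K\ge1$, independent of $\sigma$, $j$ and $t$, such that

$$K^{-t-1}\Psi_j(t)\le P_j(t)\le K^{t+1}\Psi_j(t).$$

The same holds for $\Pi_j(t)$ with $\hat V$ in place of $V$.

*Proof.* For $t=0$ we have $\Psi_j(0)=I$. If $P$ is replaced by $\Psi$ in the first line of (2), the expression to be minimized becomes $\sum_s\sigma^{2s}F_s(z,u)$. Here $F_0=Q[z]+R[u]+|Az+Bu|^2$ and, for $s\ge1$,

$$
F_s=\operatorname{dist}(Az+Bu,V_{j+1,s}(t))^2+\operatorname{dist}(Cz+Du,W_{s-1}(t)\otimes\mathbb R^q)^2 .
$$

The kernels of these forms on $\mathbb R^n\times U_j$ increase with $s$. By (4), the projection of $\ker F_s$ to $\mathbb R^n$ is $V_{j,s}(t+1)$.

If two semidefinite forms satisfy $\ker F\subset\ker F'$, then $F'\le KF$ for some $K$. Hence

$$\operatorname{dist}(z,V_{j,s}(t+1))^2\le KF_s(z,u)\quad\text{for all }u\in U_j.$$

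Conversely, choose a basis of $\mathbb R^n$ adapted to the nested spaces $V_{j,s}(t+1)$. Lift each basis vector to $\ker F_s$ with the least possible $s$. This defines a linear map $G:\mathbb R^n\to U_j$ with $F_s(z,Gz)=0$ on $V_{j,s}(t+1)$, for every $s$. Hence

$$F_s(z,Gz)\le K\operatorname{dist}(z,V_{j,s}(t+1))^2 .$$

A chain has at most $n+1$ distinct members, and $\mathcal T_j=\mathcal T_h$ for $j\ge h$. So only finitely many forms $F_s$ occur. The map $G$ can be chosen to depend only on $U_j$ and the set $\{F_s:s\ge0\}$. One $K$ therefore serves in all cases.

Summing over $s$ places $\min_u\sum_s\sigma^{2s}F_s$ between $K^{-1}\Psi_j(t+1)$ and $K\Psi_j(t+1)$. Induction on $t$ proves the bounds for $P_j$. Given these, the same argument applies to $\Pi_j$. ∎

## 4 Decentralized Control under Large Noise

### 4.1 Generic Dimension Count

Let $f_0(t)=n$ for $t\ge0$ and $f_0(t)=0$ for $t<0$. Define $f_{s+1}=\mathcal Sf_s$, where

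$$
(\mathcal Sf)(t)=\min\Big\{n,\ \sum_{a\ge0}\big(qf(t-1-a)-M_a\big)_+\Big\}.\tag{5}
$$

Each $f_s$ is nondecreasing and vanishes for $t<s$. Call a chain $W$ *transversal* if every map $U_a\to\mathbb R^{qn}/(W(t)\otimes\mathbb R^q)$ induced by $D$ has maximal rank.

**Lemma 3.** Let $W$ be transversal, let $f=\operatorname{codim}W$, and take $j=0$ in (4).

(i) The constraints on $y_a$ with $qf(t-1-a)\le M_a$ can be dropped without changing $(\mathcal T_0W)(t)$.

(ii) $\operatorname{codim}(\mathcal T_0W)(t)\le(\mathcal Sf)(t)$. Equality holds if and only if the remaining linear constraints have maximal rank.

*Proof.* The inequality in (i) holds exactly for $a\ge a^*$, for some finite $a^*$. For these $a$ the map induced by $D$ is onto. So the constraints can be met one after another, whatever $z_{a^*}$ is.

The remaining constraints are $\sum_{a<a^*}qf(t-1-a)$ equations in the $n+\sum_{a<a^*}M_a$ unknowns $z_0,u_0,\dots,u_{a^*-1}$. For $a<a^*$ the map induced by $D$ is injective, so a solution with $z_0=0$ is zero. The solution space is thus isomorphic to $(\mathcal T_0W)(t)$, and (ii) follows. ∎

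Let $\mathcal O_s$ be the set of $(A,B,C,D)$ for which $W_0,\dots,W_s$ are transversal and have codimensions $f_0,\dots,f_s$.

**Lemma 4.** The set $\mathcal O_s$ is Zariski open and nonempty. On it, each $W_s(t)$ is locally defined by independent equations that depend rationally on the coefficients, without poles.

*Proof.* *Openness.* The case $s=0$ is clear. For $s\ge1$, let $f_s$ be constant from $t^*$ on. By Lemma 3, the equalities $\operatorname{codim}W_s(t)=f_s(t)$, $1\le t\le t^*$, are maximal rank conditions on $\mathcal O_{s-1}$. Where they hold, Cramer's rule gives the rational dependence. Moreover, Lemma 3(ii) and monotonicity force $W_s(t)=W_s(t^*)$ for $t>t^*$. Transversality thus adds only finitely many maximal rank conditions.

*Nonemptiness.* Call $\mathcal I\subset\{1,\dots,qn\}\times\mathbb Z_{\ge0}$ an *index set* if $(k,a+1)\in\mathcal I$ implies $(k,a)\in\mathcal I$ for $a\ge0$. We first choose $A$ and row vectors $\gamma_1,\dots,\gamma_{qn}$ with the following property.

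(∗) For every index set with $|\mathcal I|\le n$, the first $|\mathcal I|$ columns of the matrix with rows $\gamma_kA^a$, $(k,a)\in\mathcal I$, are independent.

For a single $\mathcal I$, take a bijection $\pi:\mathcal I\to\{1,\dots,|\mathcal I|\}$. With $\mathbf e_i$ the unit row vectors, set $\gamma_k=\mathbf e_{\pi(k,0)}$ and $\mathbf e_{\pi(k,a)}A=\mathbf e_{\pi(k,a+1)}$ whenever these indices are defined. The minor in question is then $\pm1$. So (∗) asks that finitely many nonzero polynomials do not vanish, and it can be met.

Now take $B=0$, let $D$ have ones on its main diagonal and zeros elsewhere, and let the $k$th row of $C$ be $\varepsilon^k\gamma_k$. We claim that, for small $\varepsilon>0$,

$$W_s(t)=\ker\,[\,I_{f_s(t)}\ \ Y\,],\quad\text{with }Y\text{ bounded as }\varepsilon\to0 .$$

This implies transversality, because $W_s(t)\otimes\mathbb R^q=\ker[\,I_{qf_s(t)}\ \ Y\otimes I_q\,]$. By the first part of the proof, only finitely many $t$ need to be considered for each $s$.

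The claim holds for $s=0$. Assume it for $s-1$, and consider the $qf_{s-1}(t-1-a)$ equations that (4) imposes on $y_a=CA^az_0+Du_a$. If there are at most $M_a$ of them, they can be dropped. Otherwise $u_a$ solves the first $M_a$ and does not enter the others. After division by $\varepsilon^k$, equation $k>M_a$ reads

$$(\gamma_k+O(\varepsilon))A^az_0=0 .$$

The pairs that occur form the index set $\mathcal I=\{(k,a):M_a<k\le qf_{s-1}(t-1-a)\}$, and $\min(n,|\mathcal I|)=f_s(t)$. Apply (∗) to $\mathcal I$, or to an index subset of size $n$ if $|\mathcal I|>n$. The claim for $s$ follows. ∎

### 4.2 The Exponent of the Optimal Cost

Let $c_a=(qn-M_a)_+$. This is the number of $k\le qn$ with $d_k>a$, so

$$
\Delta:=\sum_{a\ge0}c_a=d_1+\dots+d_{qn}\in[0,\infty].
$$

If $\Delta<n$, set $\alpha=0$. If $\Delta\ge n$, let $L$ be the least integer with $c_0+\dots+c_{L-1}\ge n$, and set

$$
c=c_{L-1},\qquad r=n-\sum_{a<L-1}c_a,\qquad \beta=L-1+\Theta_q(r/c),\qquad\alpha=1/\beta .\tag{6}
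$$

Note that $1\le r\le c$. The function $\Theta_q$ is defined by $\Theta_1(\nu)=\nu$ and, for $q\ge2$, by

$$
\Theta_q(\nu)=\min\{\theta\in[0,1]:S_q(\theta)\ge\nu\},\qquad S_q(\theta)=(q-1)^2\sum_{k\ge1}\frac{\lfloor k\theta\rfloor}{q^{k+1}} .
$$

The function $S_q$ is right continuous and strictly increasing, with $S_q(0)=0$ and $S_q(1)=1$. Finally, put

$$e_k(N)=\max\{s:f_s(N)\ge k\},\qquad1\le k\le n .$$

We can now answer Problem 1.

**Theorem 1.** Fix $n,q,m_0,\dots,m_h$ and let Assumptions 1–2 hold. There is a nonempty Zariski open set $\mathcal U$ of coefficients of (1), which includes the generic system without mean-field terms, with the following property. For each system in $\mathcal U$ and each choice of weights there is $K\ge1$ such that, for all $\sigma\ge1$ and $N\ge1$:

(i) The $k$th largest eigenvalue of each of $P_0(N)$ and $\Pi_0(N)$ lies between $K^{-N}\sigma^{2e_k(N)}$ and $K^N\sigma^{2e_k(N)}$.

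(ii) If $\Delta<n$, then $e_k(N)\le n-1$. If $\Delta\ge n$, then $\alpha$ is a rational number in $(0,1]$ and
$$\lfloor\alpha N\rfloor\le e_k(N)\le\lfloor\alpha(N+n-k)\rfloor .$$

(iii) For every initial state,
$$
K^{-N}\sigma^{2\lfloor\alpha N\rfloor}\,\mathbb E|x(0)|^2\le J_N^*\le K^N\sigma^{2(\alpha N+n-1)}\,\mathbb E|x(0)|^2 .\tag{7}
$$

*Proof.* See the Appendix. ∎

**Remark 2 (scalar noise).** Let $q=1$. The function $b\mapsto\sum_{k\le n}\min(d_k,b)$ has slope $c_a$ on $(a,a+1)$. So for $\Delta\ge n$, formula (6) says that $\beta$ is the least solution of the water-filling equation

$$\sum_{k=1}^n\min(d_k,\beta)=n .$$

For $\Delta<n$ this equation has no solution. In both cases, $\alpha$ is the largest root in $[0,1]$ of

$$
\alpha=1-\frac1n\sum_{k=1}^{\min(n,M)}(1-\alpha d_k)_+ .\tag{8}
$$

With $m\le n$ undelayed inputs and no others, $\alpha=1-m/n$. Thus (8) gives the exchange rate: *each of the $n$ freshest inputs counts as $(1-\alpha d)_+$ undelayed inputs, where $d$ is its delay.*

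When $\alpha>0$, all controllers with delay at least $1/\alpha$ can be removed without changing $\alpha$. For example, let all $m_i=m$, with $h\ge1$ and $n\ge3m$. Then $\alpha=(n-2m)/(n-m)$, and only $v_0$ and $v_1$ affect the exponent, however large $h$ is.

**Remark 3 (vector noise).** For $q\ge2$, $S_q$ jumps at every rational number in $(0,1]$. Hence $\Theta_q$ is a devil's staircase, and additional inputs may have no effect on $\alpha$ until enough of them are present. This staircase is known from circle maps with a flat interval [14, 15], and the same kind of series occurs for contracted rotations [16].

### 4.3 Null Controllability and Noise Margin

**Theorem 2.** Let Assumption 1 hold. For generic coefficients and every $\sigma>0$:

(i) If $M>qn$ and $d_1+\dots+d_{qn}<n$, then a linear strategy whose gains do not depend on $\sigma$ steers every initial state to zero in $(n+1)(n+h)$ steps.

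(ii) Otherwise, no nonzero initial state can be steered to $x(N)=0$ almost surely, for any $N$.

*Proof.* We work in $\mathcal U$, where $W_s$ and $\hat V_{0,s}$ have codimension $f_s$ (Appendix, Step 5). Write $\xi_b=x^b(b)$.

(i) Generically, $D$ is onto, $(\hat A,\hat B)$ is controllable, and so is $(A-BD^\dagger C,\,B(I-D^\dagger D))$, where $D^\dagger=D^\top(DD^\top)^{-1}$. The last condition can be satisfied because $\ker D\ne0$. It means that, once all inputs are available, any state in (4) can be driven to zero in $n$ steps with $y_a=0$.

Put $\ell=n+h$. Choose the mean input so that $\mathbb Ex(\tau)$ and $\mathbb Ev(\tau)$ vanish for $\tau\ge\ell$.

Let $E_s=\bigcap_tW_s(t)$. Since $f_n\equiv0$ (Appendix, Step 1), we have $0=E_0\subset\dots\subset E_n=\mathbb R^n$. Taking $t$ large in (4), each $z_0\in E_s$ with $s\ge1$ admits inputs $u_a\in U_a$ with $y_a\in E_{s-1}\otimes\mathbb R^q$ for $a<h$. Continue with $y_a=0$ until $z_\ell=0$, and with zero inputs afterwards. Using a basis adapted to the $E_s$, we may take $u_a=G_az_0$ with linear maps $G_a$ that work for all $s$.

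Apply $v^b(b+a)=G_a\xi_b$. Then $x^b(\tau)$ and $y^b(\tau)$ vanish for $\tau\ge b+\ell$. If $\tau\ge\ell$ and $\xi_{\tau-\ell+1},\dots,\xi_\tau\in E_s$, then $y(\tau)\in E_{s-1}\otimes\mathbb R^q$, and so $\xi_{\tau+1}\in E_{s-1}$. By induction, $\xi_b\in E_{n-j}$ for $b>j\ell$ and $0\le j\le n$. Thus $\xi_b=0$ for $b>n\ell$, and $x(\tau)=0$ for $\tau\ge(n+1)\ell$.

(ii) If $M\le qn$, the matrix $\begin{bmatrix}A&B\\C&D\end{bmatrix}$ and its hatted version are generically injective. By (3) and the component equations, $x(\tau+1)=0$ then forces $x(\tau)=0$.

If $\Delta\ge n$, then $f_1(L)=n$, so $W_1(L)=\hat V_{0,1}(L)=0$. Suppose $x(N)=0$ and extend the input by zero. Then $\xi_b=0$ for $b\ge N$. If $\xi_{b'}=0$ for all $b'>b$, then (3) gives $y(\tau)=0$ for $\tau\ge b$. Hence $y^b(\tau)=0$ for $\tau\ge b$, and $\xi_b\in W_1(L)=0$. By downward induction, $\xi_0=0$ and $y\equiv0$. Finally $\mathbb Ex(0)\in\hat V_{0,1}(L)=0$, so $x(0)=0$. ∎

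The number $\beta$ also determines how much noise a strongly damped system tolerates. Call (1) *stabilizable* if every initial state admits a strategy satisfying Assumption 1 with $\sum_\tau\mathbb E(|x(\tau)|^2+|v(\tau)|^2)<\infty$.

**Corollary 1.** Take a system in $\mathcal U$ with $\Delta\ge n$, and multiply $A,\bar A,B,\bar B$ by $\varepsilon\in(0,1]$. There is $K_1$, independent of $\varepsilon$, such that for $\sigma\ge\varepsilon$ the resulting system is stabilizable if $\sigma<K_1^{-1}\varepsilon^{1-\beta}$, and is not stabilizable if $\sigma>K_1\varepsilon^{1-\beta}$.

*Proof.* The processes $\varepsilon^{-\tau}x(\tau)$ and $\varepsilon^{-\tau}v(\tau)$ obey the original system with noise level $\sigma/\varepsilon$. Apply (7) with $Q,R,\Phi$ equal to identity matrices and zero barred weights. Put
$$\mu=\varepsilon^2(\sigma/\varepsilon)^{2\alpha}=(\sigma\varepsilon^{\beta-1})^{2\alpha}.$$

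For every $N$, the total energy is at least $(\mu/K)^N(\varepsilon/\sigma)^2\,\mathbb E|x(0)|^2$. It is therefore infinite if $\mu>K$ and $x(0)\neq0$.

If $\mu<1/K$, then for a large fixed $N$ the optimal strategy gives

$$\mathbb E|x(N)|^2\le(K\mu)^N(\sigma/\varepsilon)^{2n}\,\mathbb E|x(0)|^2\le\tfrac12\,\mathbb E|x(0)|^2,$$

using energy at most a constant times $\mathbb E|x(0)|^2$. Restarting this strategy every $N$ steps respects Assumption 1 and gives finite total energy. Take $K_1=K^{\beta/2}$. ∎

## 5 Numerical Example

Take $q=1$, $n=4$, $h=2$ and $m_0=m_1=m_2=1$. The delays are $(0,1,2,\infty)$, so $\beta=3/2$ and $\alpha=2/3$. Recursion (5) gives the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f_1(t)$ | 3 | 4 | 4 | 4 | 4 | 4 |
| $f_2(t)$ | 0 | 2 | 4 | 4 | 4 | 4 |
| $f_3(t)$ | 0 | 0 | 1 | 3 | 4 | 4 |
| $f_4(t)$ | 0 | 0 | 0 | 0 | 2 | 4 |
| $f_5(t)$ | 0 | 0 | 0 | 0 | 0 | 1 |

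For generic coefficients, the eigenvalues of $\Pi_0(5)$ therefore have orders $\sigma^8,\sigma^8,\sigma^6,\sigma^6$. In (8), $v_1$ counts as one third of an undelayed input and $v_2$ counts as zero. With $v_0$ alone, the exponent would be $3/4$.

Next take $q=1$ and $n=5$. Four undelayed inputs give $\alpha=1/5$, so the generic system is not stabilizable for large $\sigma$. One undelayed input together with five inputs of delay one gives $\Delta=4$ and $M=6$. By Theorem 2, the generic system can then be steered exactly to zero at every noise level.

Finally take $q=2$, $n=7$, $h=1$ and $m_0=8$. For $m_1\le5$ we have $L=2$ and $r/c=1/(6-m_1)$. The function $\Theta_2$ equals $1/2$ on $[1/6,1/3]$ and $1$ on $[1/2,1]$. Hence $\alpha=2/3$ for $m_1=0,1,2,3$, and $\alpha=1/2$ for $m_1=4,5$. For $m_1\ge6$ we have $\Delta=6$ and $\alpha=0$.

## 6 Conclusion

For generic mean-field systems with delayed controllers and positive definite weights, the large-noise order of the optimal cost depends only on dimensions and delays. We have computed it at every horizon. The exponent solves a water-filling equation for scalar noise and follows a devil's staircase for vector noise. The same dimension count decides null controllability. The leading constants, and a classification of the exponents of nongeneric systems, are not determined here.

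## Appendix: Proof of Theorem 1

We need some facts about a circle map. They belong to the classical theory [14, 15], and we prove them in the required form.

**Lemma 5.** Let $\nu\in(0,1]$ be rational, let $\theta=\Theta_q(\nu)$, and let

$$H(\zeta)=\nu+\lfloor\zeta\rfloor+\min\{1,\,q(\zeta-\lfloor\zeta\rfloor)\}.$$

Then $\theta$ is a positive rational number, $\lceil H^s(0)\rceil=\lceil s\theta\rceil$ for all $s\ge1$, and $H^p(0)\in[1/q,1]+\mathbb Z$ for some $p\ge1$.

*Proof.* For $q=1$, $H(\zeta)=\zeta+\nu$ and the claims are clear. Let $q\ge2$. For every real $\nu$, the map $H$ is continuous, nondecreasing and commutes with integer shifts. So its rotation number $\lim_sH^s(\zeta)/s$ exists, does not depend on $\zeta$, and is nondecreasing in $\nu$.

For $\vartheta\in[0,1]$ put

$$
\eta_s=\frac{q-1}{q}\sum_{k\ge1}q^{-k}\big(\lfloor(s+k)\vartheta\rfloor-\lfloor s\vartheta\rfloor-\lfloor k\vartheta\rfloor\big)\in[0,1/q].
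$$

Shifting the summation index gives $\lfloor(s+1)\vartheta\rfloor+\eta_{s+1}=S_q(\vartheta)+\lfloor s\vartheta\rfloor+q\eta_s$. Thus $\lfloor s\vartheta\rfloor+\eta_s$ is an orbit of the map with parameter $S_q(\vartheta)$, and that map has rotation number $\vartheta$. We have $\theta>0$, and $S_q(\vartheta)<\nu\le S_q(\theta)$ for all $\vartheta<\theta$. By monotonicity, $H$ has rotation number $\theta$.

If $\nu=r/c$, then $H$ maps $c^{-1}\mathbb Z$ into itself. So $Z(\zeta)=H^p(\zeta)-\zeta-l$ has a zero for some integers $p\ge1$ and $l$, and $\theta=l/p$. The zeros of $Z$ are preserved by $H$ and by integer shifts. If they all avoided $[1/q,1]+\mathbb Z$, then $Z$ would have slope $q^p-1>0$ near every zero. This is impossible for a continuous periodic function. So there is a zero $\zeta^*\in[1/q-1,0]$. As $H(\zeta^*)=H(0)$, we get $H^p(0)=\zeta^*+l$.

Let $j$ be an integer. If $H^s(0)\le j$, iteration gives $s\theta\le j$. If $H^s(0)>j$, then $H^s(\zeta^*)>\zeta^*+j$. Iterating $p$ times gives $\zeta^*+sl>\zeta^*+pj$, that is, $s\theta>j$. Hence $\lceil H^s(0)\rceil=\lceil s\theta\rceil$. ∎

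*Proof of Theorem 1.* The main task is to establish the following statement.

(P) There are $s_0<s_1$ such that, on $\mathcal O_{s_1}$, the chain $W_{s_1}$ is a shift of $W_{s_0}$.

When $\Delta\ge n$, we also show that $t_s:=\min\{t:f_s(t)=n\}$ satisfies

$$
t_s=\lceil s\beta\rceil,\qquad f_s(t_s-i)\le(n-i)_+\quad(i\ge0).\tag{9}
$$

**Step 1: two simple cases.** Let $\Delta<n$. The function $\phi(w)=\sum_a(qw-M_a)_+$ is convex on $[0,n]$, with $\phi(0)=0$ and $\phi(n)=\Delta<n$. So $\phi(w)<w$ for $0<w\le n$. Since $\max f_{s+1}\le\phi(\max f_s)$ and these maxima are integers, $f_n\equiv0$. This gives $e_k(N)\le n-1$, and (P) holds with $s_0=n$ and $s_1=n+1$.

Let $\Delta\ge n$ and $L=1$. Then $f_1(t)=f_0(t-1)$, so $t_s=s$, and (P) holds with $s_0=0$ and $s_1=1$. Also $r/c\ge1/q$, while $S_q(\vartheta)<1/q$ for $\vartheta<1$ and $q\ge2$. Hence $\beta=1$ for every $q$, and (9) holds.

In Steps 2–4 we assume $\Delta\ge n$ and $L\ge2$. Then $c\le c_{L-2}\le c_0<n$.

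**Step 2: the times $t_s$.** Put $g_s=n-f_s(t_s-1)\ge1$. We prove by induction that $t_s$ is finite and

$$
f_s(t_s-2)\le n-c .\tag{10}
$$

This holds for $s=0$, where $t_0=0$ and $g_0=n$. Assume it for $s$. Then

$$
qf_s(t)\le qn-c=M_{L-1}\qquad\text{for }t\le t_s-2 .\tag{11}
$$

Consider the sum in (5) that defines $f_{s+1}(t_s+j)$. Its terms with $a<j$ equal $c_a$, and the term with $a=j$ equals $(c_j-qg_s)_+$. By (11), the terms with $a>j$ are at most $(c_a-c)_+$, which is zero for $a\ge L-1$. The sum is therefore

$$
\begin{cases}
\ge n,&j=L,\\
=n-r+(c-qg_s)_+,&j=L-1,\\
=n-r-\min(c_{L-2},qg_s),&j=L-2,\\
\le n-r-c,&j=L-3 .
\end{cases}
$$

Write $\delta_s=t_{s+1}-t_s$. It follows that

$$
(\delta_s,\,g_{s+1})=\begin{cases}(L,\ r+\min(c,qg_s)-c),&r+qg_s>c,\\(L-1,\ r+qg_s),&r+qg_s\le c .\end{cases}\tag{12}
$$

Inequality (10) for $s+1$ comes from the line $j=L-2$ in the first case, and from the line $j=L-3$ in the second. This completes the induction.

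In particular, $t_1=L$ and $g_1=r$. Apply Lemma 5 with $\nu=r/c$. By (12) and induction,

$$
H^s(0)=t_s-s(L-1)-1+g_s/c,\qquad0<g_s\le c\qquad(s\ge1).
$$

Taking ceilings gives $t_s=\lceil s\beta\rceil$. Lemma 5 also gives $qg_p\ge c$. Hence $\delta_p=L$ and $g_{p+1}=r=g_1$, so $g_s$ and $\delta_s$ have period $p$ for $s\ge1$.

**Step 3: strict increase.** We show that $f_s(t)>f_s(t-1)$ whenever $f_s(t)>0$ and $t\le t_s$. This implies the second part of (9). It is clear for $s=0$.

Suppose it holds for $s$, and let $f_{s+1}(t)>0$ with $t\le t_{s+1}\le t_s+L$. Let $a$ be the last index with a positive term in the sum for $f_{s+1}(t)$. If $t-1-a>t_s$, then $a+1\le L-1$, and the next term equals $c_{a+1}>0$. This contradicts the choice of $a$, so $t-1-a\le t_s$.

By the induction hypothesis, term $a$ decreases strictly when $t$ is replaced by $t-1$. No other term increases. Since $f_{s+1}(t-1)<n$, the claim follows.

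**Step 4: periodicity of the subspaces.** Let $s_0=np+1$ and $s_1=s_0+p$, and work on $\mathcal O_{s_1}$. For $s\le s_1$ put $X_s^i=W_s(t_s-i)$. By (9), $X_s^i=0$ for $i\le0$ and $X_s^i=\mathbb R^n$ for $i\ge n$.

In the definition (4) of $X_{s+1}^i$, the constraint of age $a$ is

$$y_a\in X_s^{\,i+1+a-\delta_s}\otimes\mathbb R^q .$$

By (11) and Lemma 3(i), it can be dropped if $a\ge L-1$ and the superscript is at least $2$. For $a\le L-2$ the superscript is at most $i+L-1-\delta_s$. Thus, by a rule that depends on $s$ only through $\delta_s$,

$$
X_{s+1}^i\ \text{ is determined by the }X_s^{i'}\text{ with }i'\le\max\{1,\ i+L-1-\delta_s\}.\tag{13}
$$

For $s=0$ and $s=p$ we have $\delta_s=L$ and $qg_s\ge c$. In the definition of $X^1_{s+1}$, Lemma 3(i) then removes the constraint of age $L-1$ as well. Only the constraints $y_0=\dots=y_{L-2}=0$ remain. Hence $X_1^1=X_{p+1}^1$.

Say that $s$ has *depth* $i$ if $X_s^{i'}=X_{s+p}^{i'}$ for all $i'\le i$. We have just shown that $s=1$ has depth $1$. Suppose that $1\le s<s_0$ and that $s$ has depth $i\ge1$. By (13) and $\delta_s=\delta_{s+p}$, the index $s+1$ has depth $i$. It has depth $i+1$ if $\delta_s=L$, which happens at $s=p,2p,\dots,np$. So $s_0$ has depth $n$. This means that $W_{s_1}$ is a shift of $W_{s_0}$, and (P) is proved.

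**Step 5: conclusion.** The operators $\mathcal T_0$ and $\mathcal S$ commute with shifts. By (P), on $\mathcal O_{s_1}$ every pair $(W_s,f_s)$ is a shift of a pair with index below $s_1$. Hence every $W_s$ is transversal and has codimension $f_s$, and Lemma 2 applies.

Let $\mathcal U$ consist of the systems with $(A,B,C,D)\in\mathcal O_{s_1}$ such that, for each $s<s_1$, the chain $W_s$ is also transversal for $\hat D$ and $\hat{\mathcal T}_0W_s$ has codimension $f_{s+1}$. The openness argument of Lemma 4 shows that $\mathcal U$ is Zariski open. It contains every system in $\mathcal O_{s_1}$ with zero barred matrices, so it is nonempty. By shift invariance, on $\mathcal U$ both $V_{0,s}$ and $\hat V_{0,s}$ have codimension $f_s$ for all $s$.

The spaces $V_{0,s}(N)$ are nested. So the $k$th largest eigenvalue of $\Psi_0(N)$ is $\sum_{s=0}^{e_k(N)}\sigma^{2s}$, and the same is true with $\hat V$ in place of $V$. For $\sigma\ge1$ this sum lies between $\sigma^{2e_k(N)}$ and $(N+1)\sigma^{2e_k(N)}$. Lemma 2 and the min–max principle give (i), after enlarging $K$.

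Part (ii) for $\Delta<n$ was proved in Step 1. Let $\Delta\ge n$. By Lemma 5, $\beta$ is rational, and $t_s\ge s$ gives $\beta\ge1$. If $s\le\alpha N$, then $t_s\le N$ and $f_s(N)=n$. If $f_s(N)\ge k$, then (9) gives $t_s\le N+n-k$, so $s\le\alpha(N+n-k)$. This proves (ii). Part (iii) follows from (i), (ii) and Lemma 1. ∎
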